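# A SHORT PROOF OF INCONSISTENCY IN LATENT ALLOCATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Womack, Moreno and Casella showed that the Latent Dirichlet Allocation posterior for a long sample concentrates on allocations that use every available context, however many contexts generated the data. This note gives a short, finite-sample proof. The conditional odds of a single observation show that a context is no more likely to be empty than a certain beta-binomial variable is to be zero. The resulting bound is explicit and depends on the data only through the count of the rarest feature. The same calculation covers the Ewens-Pitman prior. A separate short argument gives the consistency of the hierarchical priors in a collection of samples.

*AMS 2000 subject classifications:* Primary 62F15, 62C10.
*Keywords and phrases:* Latent Dirichlet Allocation, beta-binomial distribution, clustering, consistency.

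## 1. Introduction.

Latent Dirichlet Allocation (LDA), due to Blei et al. (2003), explains each word of a document by one of $T$ unobserved topics. More generally, each observation in a sample displays one of $V$ *features* and belongs to one of $T$ *contexts*. It is tempting to estimate the number of generating contexts by the number that the posterior uses.

The main theorem of Womack, Moreno and Casella (n.d., Theorem 1), henceforth WMC, shows that this fails completely. If every feature is observed infinitely often, the posterior probability that all $T$ contexts are used tends to one. Their proof "lifts" an allocation by moving a block of observations into an unused context. It bounds the multiplicity of the lifts, computes the probability of a lift, passes to a limit for each allocation, sums over block compositions with a combinatorial identity, and ends with the harmonic series.

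The closest other work concerns mixture models. Miller and Harrison (2014) split off one observation to show that the posterior probability of a given number of clusters stays away from one, and Alamichel et al. (2022) extend this to further priors. Those results do not give convergence to zero. Miller and Harrison (2013) obtain convergence to zero in a normal example, using U-statistics and the harmonic series. Ascolani (2026) proves logarithmic growth of the number of clusters in smooth, well-specified Dirichlet process location mixtures with a large concentration parameter.

The idea of moving observations into an empty context is taken from WMC and from Miller and Harrison. The simplification here is to follow *the size of one fixed context* instead of the number of contexts used. Consecutive sizes can be compared through the collapsed Gibbs conditionals (Neal, 2000; Griffiths and Steyvers, 2004), and the comparison turns out to be the beta-binomial recursion with an inequality sign. No block moves, multiplicity bounds or asymptotic approximations are needed, and no limit has to be exchanged with a sum over allocations.

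Section 2 fixes the models. Section 3 proves the main theorem and its analogue for the Ewens-Pitman prior. Section 4, which is independent of Section 3, treats the hierarchical priors. Two calculations on sharpness appear in the Supplemental Materials.

## 2. Likelihood and Priors for One Sample.

### 2.1. Likelihood.

Let $w=(w_1,\dots,w_n)\in\{1,\dots,V\}^n$ be the features and $z=(z_1,\dots,z_n)\in\{1,\dots,T\}^n$ the contexts, with $T\ge2$. Define

$$
n_j=\#\{i:z_i=j\},\quad n_{j,k}=\#\{i:z_i=j,\ w_i=k\},\quad m_k=\#\{i:w_i=k\},\quad m=\min_k m_k .
$$

The standing assumption of WMC (Section 3.1.1) is that $m\to\infty$ almost surely. Nothing else is assumed about the data in Section 3.

The feature distributions of the contexts are independent vectors $\beta_j\sim\text{Dirichlet}(\alpha_j)$, with all $\alpha_{j,k}>0$. Write $A_j=\sum_k\alpha_{j,k}$ and $(x)_r=x(x+1)\cdots(x+r-1)$, with $(x)_0=1$. Integrating out the $\beta_j$ gives

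$$
p(w\mid z)=\prod_{j=1}^T\frac{\prod_{k=1}^V(\alpha_{j,k})_{n_{j,k}}}{(A_j)_{n_j}}. \tag{1}
$$

The set of allocations that use exactly $p$ contexts is denoted by $R_p$.

### 2.2. The LDA Prior.

The $z_i$ are independent draws from $\theta\sim\text{Dirichlet}(a_1,\dots,a_T)$, with all $a_j>0$. Hence

$$
\pi_{LDA}(z)\propto\prod_{j=1}^T(a_j)_{n_j}. \tag{2}
$$

### 2.3. The Ewens-Pitman (EP) Prior.

An Ewens partition with parameter $\lambda>0$ is conditioned to have at most $T$ clusters, and the clusters receive distinct labels uniformly at random. Hence

$$
\pi_{EP}(z)\propto\lambda^p\,(T-p)!\prod_{j:\,n_j>0}(n_j-1)!,\qquad z\in R_p. \tag{3}
$$

## 3. Posterior Behavior in One Sample.

Fix the data $w$ and a context $t$. In this section $P$ and $E$ refer to the posterior distribution of $z$, and

$$
q_L=P(n_t=L).
$$

An allocation lies outside $R_T$ exactly when some context is empty, so it suffices to bound $q_0$ for each $t$.

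### 3.1. Inconsistency under the LDA Prior.

Let $z_{-i}$ be $z$ with coordinate $i$ deleted, and define the conditional odds

$$
O_i=\frac{P(z_i=t\mid z_{-i})}{P(z_i\ne t\mid z_{-i})}.
$$

The starting point is a form of the standard detailed balance identity.

**Lemma 1** (Balance Identity). *For any prior that is positive on all allocations, and any $L\ge0$,*

$$
(L+1)\,q_{L+1}=E\Big[\mathbf 1\{n_t=L\}\sum_{i:\,z_i\ne t}O_i\Big]. \tag{4}
$$

*Proof.* Both $O_i$ and the event that exactly $L$ observations other than $i$ lie in context $t$ are determined by $z_{-i}$. Conditioning on $z_{-i}$ therefore gives

$$
P(n_t=L+1,\ z_i=t)=E\big[O_i\,\mathbf 1\{n_t=L,\ z_i\ne t\}\big].
$$

Sum over $i$. ∎

**Proposition 1** (Consecutive Sizes). *Under the LDA prior, with $C=\sum_j(a_j+A_j)$,*

$$
q_{L+1}\ \ge\ \frac{L+a_t}{L+1}\cdot\frac{m-L}{m-L+C}\;q_L,\qquad 0\le L<m. \tag{5}
$$

*Proof.* Let a superscript $-$ denote counts that omit observation $i$. If $w_i=k$, then by (1) and (2) the probability $P(z_i=j\mid z_{-i})$ is proportional to

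$$
g_j=(n_j^-+a_j)\,b_{j,k},\qquad\text{where}\quad b_{j,k}=\frac{n_{j,k}^-+\alpha_{j,k}}{n_j^-+A_j}. \tag{6}
$$

Note that $\sum_k b_{j,k}=1$. Since $n_j^-b_{j,k}\le n_{j,k}^-+\alpha_{j,k}$ and $b_{j,k}\le1$,

$$
g_j\le n_{j,k}+A_j+a_j. \tag{7}
$$

Now fix $z$ with $n_t=L$. The number of observations outside context $t$ with feature $k$ is $r_k=\sum_{j\ne t}n_{j,k}\ge m-L$. For each of them, (7) gives

$$
O_i=\frac{g_t}{\sum_{j\ne t}g_j}\ \ge\ \frac{(L+a_t)\,b_{t,k}}{r_k+C},
$$

where $b_{t,k}=(n_{t,k}+\alpha_{t,k})/(L+A_t)$ does not depend on $i$. Consequently

$$
\sum_{i:\,z_i\ne t}O_i\ \ge\ (L+a_t)\sum_{k=1}^V b_{t,k}\,\frac{r_k}{r_k+C}\ \ge\ (L+a_t)\,\frac{m-L}{m-L+C}.
$$

Insert this in (4). ∎

**Theorem 1** (Inconsistency of LDA; WMC, Theorem 1). *For every sample $w$, with $C=\sum_j(a_j+A_j)$,*

$$
1-p_{LDA}(R_T\mid w)\ \le\ \sum_{t=1}^T\ \prod_{r=1}^m\Big(1+\frac{a_t}{C+r}\Big)^{-1}. \tag{8}
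$$

*In particular, along every data sequence in which each feature occurs infinitely often,*

$$
\lim_{n\to\infty}p_{LDA}(R_p\mid w)=\begin{cases}0,&p<T,\\ 1,&p=T.\end{cases}
$$

*Proof.* The beta-binomial probabilities

$$
f_L=\binom mL\frac{(a_t)_L\,(C+1)_{m-L}}{(a_t+C+1)_m},\qquad 0\le L\le m,
$$

satisfy (5) with equality. Hence $q_L\ge (q_0/f_0)f_L$ for $0\le L\le m$. Summing over $L$ gives $1\ge q_0/f_0$, that is,

$$
q_0\ \le\ f_0=\prod_{r=1}^m\Big(1+\frac{a_t}{C+r}\Big)^{-1}.
$$

A union bound over $t$ proves (8). The logarithm of this product is $-a_t\log m+O(1)$, so the right side of (8) is $O(m^{-\min_t a_t})$ and tends to zero. ∎

This completes the proof of the main theorem. The case $L=0$ of Lemma 1 is already enough for Corollary 1 of WMC.

**Corollary 1.** *Suppose that the $z_i$ are a priori independent with fixed probabilities $\theta_j>0$, as under the uniform prior on allocations. Then $p(R_T\mid w)\to1$ as $n\to\infty$.*

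*Proof.* The weights (6) become $g_j=\theta_jb_{j,k}$, and their sum is at most one. When $n_t=0$, every $O_i$ is therefore at least $c=\theta_t\min_k\alpha_{t,k}/A_t>0$. By (4), $1\ge q_1\ge ncq_0$. ∎

### 3.2. Inconsistency under the EP Prior.

Only the prior factor in (6) has to be changed.

**Theorem 2** (Inconsistency of EP; WMC, Theorem 2). *For every sample with $m>2$, with $C=\lambda+\sum_jA_j$,*

$$
1-p_{EP}(R_T\mid w)\ \le\ \frac{T^2e^{C}}{\lambda\log(m/2)}.
$$

*In particular, the limit in Theorem 1 also holds for the EP prior.*

*Proof.* By (3), formula (6) holds with $a_j$ replaced by $0$ if $z_{-i}$ uses context $j$, and by $\lambda/(T-p^-)$ otherwise. Here $p^-$ is the number of contexts used by $z_{-i}$. These replacements sum to at most $\lambda$, and the one for an empty context is at least $\lambda/T$.

The proof of Proposition 1 thus applies with the new $C$, and with $L+a_t$ replaced by $\lambda/T$ when $L=0$ and by $L$ when $L\ge1$. For $L\le m/2$ one has $(m-L)/(m-L+C)\ge e^{-2C/m}$. Therefore

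$$
q_1\ge\frac\lambda T\,e^{-2C/m}q_0,\qquad (L+1)\,q_{L+1}\ge e^{-2C/m}\,L\,q_L\quad(1\le L\le m/2).
$$

By induction, $Lq_L\ge(\lambda/T)e^{-C}q_0$ for $1\le L\le m/2$. It follows that

$$
1\ \ge\ \frac\lambda T\,e^{-C}q_0\sum_{1\le L\le m/2}\frac1L\ \ge\ \frac\lambda T\,e^{-C}q_0\log(m/2).
$$

A union bound over $t$ finishes the proof. ∎

## 4. Hierarchical Priors in a Collection of Samples.

As a remedy, WMC propose the Hierarchical Uniform Prior (HUP) and the Non-Uniform Hierarchical Prior (NUHP). Their Theorems 5 and 6 on consistency are derived from asymptotic integral formulas. Those formulas can be bypassed with the classical Hellinger affinity argument (see Le Cam, 1973).

### 4.1. Specification of the Priors.

For a nonempty set $d$ of contexts, let $\pi_d$ be the LDA prior with only these contexts available, and let $E_d$ be its expectation. Conditional on $d$ being the set of contexts used, both hierarchical priors have the form

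$$
\pi(z\mid d)=\pi_d(z)\,\frac{G(z)}{E_dG}. \tag{9}
$$

For the NUHP, $G$ is the indicator that $z$ uses all of $d$. For the HUP, all $a_j=1$ and this indicator is multiplied by $\prod_{r\ge1}(\#\{j:n_j=r\})!$, which accounts for ties among the context sizes. These are equations (16) and (12) of WMC, with the factors that are constant given $d$ absorbed into the normalization.

Put $p(w\mid d)=\sum_zp(w\mid z)\pi(z\mid d)$. Consider samples $w^{(1)},\dots,w^{(S)}$, each of length at least $T$, that share one set $d$. With a uniform prior on $d$, the posterior is proportional to $\prod_sp(w^{(s)}\mid d)$.

Finally, let $Q_d$ be the law of $\gamma=\sum_{j\in d}\theta_j\beta_j$, where $\theta\sim\text{Dirichlet}((a_j)_{j\in d})$ is independent of the $\beta_j$.

### 4.2. Consistency for the HUP and NUHP.

**Theorem 3** (Recovery of the Generating Contexts). *Let the samples be drawn independently from $p(\cdot\mid d^*)$, and suppose that $Q_d\ne Q_{d^*}$ for all $d\ne d^*$. There are constants $n_0$ and $\rho<1$ such that*

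$$
\mathbb E\big[1-p(d^*\mid w^{(1)},\dots,w^{(S)})\big]\le2^T\rho^{S_0},
$$

*where $\mathbb E$ is expectation over the data and $S_0$ is the number of samples of length at least $n_0$. Thus the posterior is consistent as the number of samples and their lengths grow, at any relative speed.*

*Proof.* Under $\pi_d$, the proportions $n_j/n$ converge almost surely to the $\theta_j$, which are positive and distinct. So $G=1$ eventually. Since $0\le G\le T!$, bounded convergence gives $E_d|G/E_dG-1|\to0$. By (9), the total variation distance between $p(\cdot\mid d)$ and the LDA marginal

$$
p_d(w)=\int\prod_k\gamma_k^{m_k}\,dQ_d(\gamma)
$$

tends to zero as $n\to\infty$.

Distinct laws on the simplex differ in some moment. For $d\ne d^*$, some fixed initial string of features therefore has different probabilities under $p_d$ and $p_{d^*}$, and these probabilities do not depend on $n$. It follows that there are $\delta>0$ and $n_0$ such that $p(\cdot\mid d)$ and $p(\cdot\mid d^*)$ are at total variation distance at least $\delta$ whenever $n\ge n_0$ and $d\ne d^*$.

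For probability vectors $u,v$ with affinity $H=\sum\sqrt{uv}$, the Cauchy-Schwarz inequality gives $(\tfrac12\sum|u-v|)^2\le1-H^2$. Each sample thus has affinity at most one, and at most $\rho=\sqrt{1-\delta^2}$ if its length is at least $n_0$. The posterior probability of $d$ is bounded both by one and by the likelihood ratio against $d^*$, and hence by the square root of that ratio. By independence,

$$
\mathbb E\,p(d\mid w^{(1)},\dots,w^{(S)})\le\prod_{s=1}^S\ \sum_{w^{(s)}}\sqrt{p(w^{(s)}\mid d)\,p(w^{(s)}\mid d^*)}\le\rho^{S_0}.
$$

Sum over $d\ne d^*$. ∎

**Corollary 2** (WMC, Theorems 5 and 6). *Suppose that $a_j=A_j$ for all $j$, which for the HUP means $A_j=1$. Then Theorem 3 applies whenever $\sum_{j\in d}\alpha_j\ne\sum_{j\in d^*}\alpha_j$ for all $d\ne d^*$.*

*Proof.* Take independent $X_{j,k}\sim\text{Gamma}(\alpha_{j,k},1)$ for $j\in d$. The normalized rows are distributed as the $\beta_j$ and are independent of the row sums. The normalized row sums are distributed as $\theta$. Thus $\gamma$ is distributed as the normalized column sums, and $Q_d=\text{Dirichlet}(\sum_{j\in d}\alpha_j)$. ∎

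*Remark.* The condition on the sums is implicit in WMC, where it makes a Kullback-Leibler divergence positive. It cannot be omitted, because $\alpha_1=\alpha_2$ gives the sets $\{1\}$ and $\{2\}$ the same likelihood. If the lengths tend to infinity before $S$ does, as in WMC, the samples may equally be drawn from $p_{d^*}$, by the first paragraph of the proof of Theorem 3.

## 5. Conclusion.

The degeneracy of the LDA and EP posteriors follows from one comparison between consecutive sizes of a context. The feature probabilities of that context drop out because they sum to one, and all the other contexts enter only through the constant $C$. This is why the conclusion does not depend on the true sampling distribution.

Two questions are not addressed here. The first is to describe when $Q_d=Q_{d^*}$ without the restriction $a_j=A_j$. The second is whether a comparison like (5) holds in models where the order of the observations matters.

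## Supplemental Materials.

**Sharpness of the Rate in Theorem 1.** If $a_j=A_j$ for all $j$, the posterior is proportional to $\prod_{j,k}(\alpha_{j,k})_{n_{j,k}}$. The counts $n_{t,1},\dots,n_{t,V}$ are then independent beta-binomial variables, and

$$
q_0=\prod_{k=1}^V\frac{(\sum_{j\ne t}\alpha_{j,k})_{m_k}}{(\sum_j\alpha_{j,k})_{m_k}}\asymp\prod_{k=1}^Vm_k^{-\alpha_{t,k}}.
$$

When all features have positive limiting frequencies, this is of order $m^{-a_t}$. The exponent given by (8) therefore cannot be improved in general.

**Role of the Assumption $m\to\infty$.** Take $T=V=2$, $a=(1,1)$ and $\alpha_1=\alpha_2=(1,2)$, and let every $w_i$ equal $1$. The prior on $n_t$ is uniform, so $q_L\propto u_Lu_{n-L}$ with $u_L=2/((L+1)(L+2))$. Here $u_0=1$, $\sum_{L\ge0}u_L=2$, and $u_{n-L}\le4u_n$ for $L\le n/2$. By symmetry, $\sum_Lu_Lu_{n-L}\le16u_n$, and so $q_0\ge1/16$ for every $n$. The standing assumption of WMC cannot be dropped from Theorem 1.

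## References.

Alamichel, L., Bystrova, D., Arbel, J., and Kon Kam King, G. (2022). Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022.

Griffiths, T. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences*, 101(suppl. 1):5228–5235.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53.

Miller, J. and Harrison, M. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Advances in Neural Information Processing Systems*, 26:199–206.

Miller, J. and Harrison, M. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370.

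Neal, R. (2000). Markov chain sampling methods for Dirichlet process mixture models. *Journal of Computational and Graphical Statistics*, 9(2):249–265.

Womack, A., Moreno, E., and Casella, G. (n.d.). Consistency in latent allocation models. Manuscript submitted to *The Annals of Statistics*.
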